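# One-vs-Rest Kernel Learning: The Price in Margin and Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-class problem can be learned jointly or split into one-vs-rest problems, and a rich kernel is often expected to make up for the split. We quantify what this costs. Suppose that linear scores of $\ell_{2,p}$-norm at most one separate $K\ge3$ classes in the unit ball with a sufficiently small margin $\gamma$, in dimension at least $\gamma^{-3}\log K$. Let $R$ be the worst-case norm that the best fixed kernel needs to separate one class from the rest. With $\alpha=p/(2p+1)$ and any fixed $\varepsilon>0$, we prove
$$\log R=\Theta\big(K\log K\,\log^2(1/\gamma)\big)\qquad\text{for }K\le\gamma^{-\alpha+\varepsilon}.$$
For finite $p$, $\log R$ saturates at $\gamma^{-\alpha}$, up to a factor $O(\log^3(1/\gamma))$. For $p=\infty$ and $K\ge\gamma^{-1/2-\varepsilon}$, it is $\Theta(\gamma^{-1/2}\log K)$. The lower bounds also apply to the number of features of any linear representation, with no margin required. We derive limits on one-vs-rest multiple kernel learning. We also reduce the exponent in the mistake bound for separable bandit classification from about $\gamma^{-1/2}$ to about $\gamma^{-2/5}$.

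## 1. Introduction

Joint multi-class training admits fast rates with little dependence on the number of classes. The manuscript *Multi-Class Kernel Learning: Fast Rate and Algorithms* (Anonymous) studies such rates for $\ell_{2,p}$-constrained scores. It also reports that its joint methods beat one-vs-rest Gaussian SVMs on most of its benchmarks. In contrast, Rifkin and Klautau (2004) argue that well-tuned one-vs-rest kernel machines are as accurate as joint ones.

On separable data, the comparison becomes a question about margins. For $p\le2$, the joint perceptron makes at most $2/\gamma^2$ mistakes (Crammer & Singer, 2003), which gives expected error $O(1/(\gamma^2n))$ from $n$ examples. The corresponding one-vs-rest guarantee is $O(KR^2/n)$, where $R$ bounds the norms of the binary separators. How small can a choice of kernel make $R$?

Our contributions are the following.

1) For small margins and sufficiently large input dimension, we determine $\log R$ up to constants for few classes, and for many classes when $p=\infty$. In all remaining cases we determine it up to a factor $O(\log^3(1/\gamma))$ (Theorem 4).

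2) We prove the same lower bounds for the number of features.

3) We show that learning from a dictionary of $M$ kernels saves at most a factor $\sqrt M$ (Theorem 5). For Gaussian dictionaries and population hinge risk, the obstruction survives argmax decoding, with $K^2$ classes (Theorem 6).

4) We improve the mistake bound of an efficient bandit algorithm on separable data (Theorem 7).

## 2. Related Work

### 2.1. Reductions to Binary Classification

Allwein, Schapire and Singer (2000) bound multi-class error by the losses of binary subproblems. Daniely, Sabato and Shalev-Shwartz (2012) show that joint linear classifiers can approximate better than one-vs-rest ones. Here one-vs-rest is allowed an arbitrary new feature space.

### 2.2. Intersections of Halfspaces

Each class of a linear classifier is an intersection of $K-1$ halfspaces.

**Upper bounds.** Beigel, Reingold and Spielman (1995) represent such intersections by polynomials, using the rational approximation of Newman (1964). Klivans and Servedio (2008) develop this construction and a Chebyshev construction for learning with a margin. Beygelzimer et al. (2019) turn both into one-vs-rest kernel bounds, motivated by the bandit problem of Kakade, Shalev-Shwartz and Tewari (2008). Theirs is the closest work to ours.

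**Lower bounds.** Sherstov (2013; 2018) relates the threshold degree of intersections to rational approximation, leaving a factor logarithmic in the number of functions. Bun, Mande and Thaler (2019) prove a quasi-polynomial dimension lower bound for intersections of two majorities. Razborov and Sherstov (2010) prove exponential dimension lower bounds for constant-depth circuits.

**Borrowed ideas.** Our averaging step is a Gaussian analogue of the pattern matrix method (Sherstov, 2011), and it uses the normalization of Forster (2002). Tensoring one-variable dual relations follows Sherstov's work on intersections. Our penalized maximizer is in the spirit of Ekeland (1974).

## 3. Notations and Preliminaries

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^m$. Let $W=(w_1,\dots,w_K)$ satisfy $\|W\|_{2,p}:=\|(\|w_y\|)_y\|_p\le1$, where $K\ge3$ and $1\le p\le\infty$. The points of class $y$ with margin $\gamma$ are
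$$X_y=\{x\in\mathbb B:\langle w_y-w_{y'},x\rangle\ge\gamma\text{ for all }y'\ne y\}.$$
A distribution is *$\gamma$-separable* if, for some such $W$, its examples $(x,y)$ satisfy $x\in X_y$. A *separator* for $(W,y)$ is a function that is at least $1$ on $X_y$ and at most $-1$ on every other $X_{y'}$. All kernels satisfy $\kappa(x,x)\le1$.

**Definition 1.** $R_p(K,\gamma)$ is the infimum of the numbers $R$ such that some kernel on $\mathbb B$ has a separator of norm at most $R$ for every $(W,y)$.

**Definition 2.** $D_p(K,\gamma)$ is the least $D$ admitting a map $\psi:\mathbb B\to\mathbb R^D$ with the following property. For every $(W,y)$, some linear function of $\psi$ is positive on $X_y$ and negative on every other $X_{y'}$.

We call $R\ge1$ *achievable* if it is a feasible norm in Definition 1 or a feasible dimension in Definition 2.

Write $L=\log(1/\gamma)$ and $\alpha=p/(2p+1)$, with $\alpha=1/2$ for $p=\infty$. Fix $\varepsilon\in(0,1/4)$. Unnumbered constants may depend on $p$ and $\varepsilon$. Upper bounds hold for all $m$ and $\gamma\le1/2$. **Theorems 2–4 assume $\gamma\le\gamma_0(p,\varepsilon)$ and $m\ge\gamma^{-3}\log K$.**

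Let $Z$ be a standard Cauchy variable. The Poisson–Jensen inequality says that every complex polynomial $q$ satisfies
$$\log|q(i)|\le\mathbb E\log|q(Z)|.\tag{1}$$
For $b>0$ we also use
$$\mathbb E\log(1+b^2Z^2)=2\log(1+b),\qquad \mathbb E\log^2(2+bZ^2)\le\log^2b+13.\tag{2}$$
The inequality follows from $\log^2(2+e^t)\le t^2+3$, because $\log Z^2$ has mean $0$ and variance $\pi^2$. Finally, splitting the integral at $1/b$ gives $\mathbb E\log(1+b|Z|)\le Cb\log(e/b)$ for $b\le1$.

## 4. Bounds for the Best Kernel

### 4.1. Upper Bounds

Let $\kappa_0(x,x')=1/(2-\langle x,x'\rangle)$. Up to scaling, this is the kernel of Beygelzimer et al. The first two bounds below use the classical constructions. The third adds a denominator shared between classes.

**Theorem 1.** *For every $(W,y)$, the kernel $\kappa_0$ has a separator of norm $e^{O(S)}$, for each of*
$$S=KL^2\log K,\qquad S=\gamma^{-1/2}\log K,\qquad S=\gamma^{-\alpha}L^3\ \ (p<\infty).$$
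*So does the Gaussian kernel $\exp(-CS\|x-x'\|^2)$, for a sufficiently large constant $C$.*

*Proof.* Write a polynomial as $P(x)=\sum_j\langle A_j,x^{\otimes j}\rangle$ with symmetric tensors $A_j$. The norm $\|P\|_*=\sum_j2^{j/2}\|A_j\|_F$ is submultiplicative, and $\|P\|_{\kappa_0}\le\sqrt2\|P\|_*$. Say that $P$ has *size* $s$ if $\deg P\le s$ and $\|P\|_*\le e^s$.

If a separator $P$ has size $s$, then $e^{s(1-\|x\|^2)/2}P(x)$ is also a separator. Its squared norm for the kernel $e^{-s\|x-x'\|^2/2}$ is $e^s\sum_jj!s^{-j}\|A_j\|_F^2\le e^{3s}$. It therefore suffices to find separators of size $O(S)$.

We use at most $H$ *detectors*. A detector is a nonnegative rational function, with denominator at least $1$, that is at most $1/(2H)$ on $X_y$. It *fires* where it is at least $2$. Suppose that some detector $r_j$ fires at each point of every other class. Then $2Q(1-\sum_jr_j)$ is a polynomial separator, where $Q$ is the product of the distinct denominators. Put $u_k=\langle w_y-w_k,x\rangle\in[-2,2]$.

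*First bound.* With $b=\lceil\log_9(8H)\rceil$, let
$$h(u)=\prod_{j=-1}^{\lceil\log_2(2/\gamma)\rceil}(1+2^ju)^{2b},\qquad r(u)=\frac{4h(-u)}{h(u)+h(-u)}.$$
For $u\in[\gamma/2,2]$, some $2^ju$ lies in $[1,2]$, so $r(u)\le4\cdot9^{-b}\le1/(2H)$. For $u\le0$ we have $r(u)\ge2$. The polynomials $h(\pm u_k)$ have degree $O(L\log H)$ and size $O(L^2\log H)$. Use the detectors $r(u_k)$ for $k\ne y$, with $H=K$.

*Second bound.* The Chebyshev polynomial $\mathsf C_t$ is bounded by $1$ on $[-1,1]$. Its coefficients have absolute sum at most $3^t$, and $\mathsf C_t(1+a)\ge\frac12(1+\sqrt{2a})^t$ for $a\ge0$. Use the detectors $\mathsf C_t(1-u_k)^2/(2K)$ with $t=O(\gamma^{-1/2}\log K)$.

*Third bound.* Put $\eta=\gamma^{1/(2p+1)}$, $z=\langle w_y,x\rangle$ and $H=(2/\gamma)^p+2$. Divide the classes $k\ne y$ into three groups, and use the detectors below only for nonempty groups.

- At most $\eta^{-p}=\gamma^{-\alpha}$ classes have $\|w_k\|>\eta$. Use $r(u_k)$ for each.
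- The single detector $r(z)$ handles all classes with $\|w_k\|\le\gamma/2$.
- For the remaining classes, use $r(z+\eta)$ together with
$$r_k=\frac{\mathsf C_t(1-u_k/(2\eta))^2}{2H\,(1+(z/\eta)^{4t})}.$$

We check the last group. On $X_y$ we have $z+\eta\ge\gamma$. If also $z\le3\eta$, the numerator of $r_k$ is at most $1$. If instead $z>3\eta$, it is at most $(2z/\eta)^{2t}\le(z/\eta)^{4t}$. So these functions are detectors.

On $X_k$ we have $z\le\eta$. If $z\le-\eta$, then $r(z+\eta)$ fires. Otherwise $|z|\le\eta$, and $r_k$ fires for $t=O(\sqrt{\eta/\gamma}\log H)=O(\gamma^{-\alpha}L)$.

The $r_k$ share one denominator. The total size is therefore $O(\gamma^{-\alpha}L^3+tL)=O(\gamma^{-\alpha}L^3)$. □

### 4.2. From Arbitrary Representations to Polynomials

An *instance* consists of $k\le K$ affine scores $s_y(x)=b_y+\langle a_y,x\rangle$ on some $\mathbb R^d$, with $|b_y|,\|a_y\|\le1$. Put $\bar\gamma=\gamma k^{1/p}$. A point *has class $y$* if $s_y$ exceeds zero and all other scores there by at least $8\bar\gamma$. We require the origin to have class 1.

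**Lemma 1.** *Fix an instance and an achievable $R$. Let $N\ge\log4R$ and $m\ge C(N+\log k)/\bar\gamma^2$, and put $\Psi(x)=(1+\|x\|)^{9N}$. There is a real polynomial $P$ with $P(0)=1$ such that, wherever $|P(x)|>e^{-N}\Psi(x)$:*

- *$\|x\|<1/2$ and $|P(x)|\le4R$;*
- *$P(x)>0$ if $x$ has class 1, and $P(x)<0$ if $x$ has another class.*

*Proof.* **Random embedding.** Put $m'=m-1$. Let $G\in\mathbb R^{m'\times d}$ and $g\in\mathbb R^{m'}$ have independent standard Gaussian entries. For $\|x\|\le1$, let $\xi=Gx+\sqrt{1-\|x\|^2}\,g$. Round the vectors
$$\tfrac12\big(1,\xi/\sqrt{m'}\big),\qquad \tfrac12\big(b_y,Ga_y/\sqrt{m'}\big)$$
to nearest points of a fixed finite $\bar\gamma/8$-net of $\mathbb B$. The first vector is the data point. The others, multiplied by $k^{-1/p}$ and padded with zero vectors, form an admissible $W$.

By Bernstein's inequality, with probability at least $1-Cke^{-cm'\bar\gamma^2}\ge1-e^{-2N}$, the unrounded vectors lie in $\mathbb B$ and give scores within $\bar\gamma/4$ of $s_y(x)/4$. Rounding adds at most $\bar\gamma/4$. On this event, if $x$ has class $y$, then the data point lies in $X_y$.

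**Normalization.** We construct vectors $f(G)$ and $\phi(\xi)$ of norm at most one. Their inner product will have the correct sign for class 1 versus the rest on the above event, and
$$F(x):=\mathbb E\langle f(G),\phi(\xi)\rangle\quad\text{will satisfy}\quad F(0)\ge\frac1R-2e^{-2N}\ge\frac1{2R}.\tag{3}$$
For a kernel, take the separator divided by $R$ and the feature vector of the data point.

For a map $\psi$ into $\mathbb R^R$, only finitely many strict inequalities are involved. They survive adding independent noise, uniform on a small ball, to $\psi$. Call the resulting random feature vector $Y$. Its law does not depend on $x$, and it has bounded density and bounded support.

Hence $\mathbb E\log\|AY\|\ge\log\|A\|_{\rm op}-C_Y$, and this expectation attains a minimum over $\det A=1$. At the minimum, differentiating along traceless symmetric directions shows that $\theta=AY/\|AY\|$ satisfies $\mathbb E\theta\theta^\top=I/R$.

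Let $f(G)$ be the unit separating vector in these coordinates, and let $\phi(\xi)=\mathbb E[\theta\mid\xi]$. At $x=0$, $\theta$ is independent of $G$. Thus $\mathbb E|\langle f,\theta\rangle|\ge\mathbb E\langle f,\theta\rangle^2=1/R$, which gives (3).

**Truncation.** Let $\phi_j$ be the degree-$j$ Hermite component of $\phi$. Mehler's formula gives $F=\sum_jF_j$ on $\|x\|<1$, where
$$F_j(x)=\mathbb E\big\langle f(G),\ \|x\|^j\phi_j(Gx/\|x\|)\big\rangle.$$
The monomials of $\phi_j$ have degrees $j,j-2,\dots$, so $F_j$ is a homogeneous polynomial of degree $j$. Also $|F_j(x)|\le\|x\|^j$. Set $P=F(0)^{-1}\sum_{j\le\lceil3N\rceil}F_j$.

For $\|x\|\le1/2$ we have $|P|\le4R$, and any value of the wrong sign has magnitude at most $2R(2^{-3N}+e^{-2N})\le e^{-N}$. For $\|x\|\ge1/2$ we have $|P|\le e^N(1+\|x\|)^{4N}\le e^{-N}\Psi$, because $1.5^5>e^2$. □

We use the lemma as follows. Let $\Omega\ni0$ be a closed set of points of class 1. Let $V\ge\log\Psi$ be continuous on $\Omega$, with $V(0)=0$. Then $Pe^{-V}$ attains a maximum $\Lambda\ge1$ on $\Omega$ at some $x^*$, and
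$$V(x^*)\le\log4R,\qquad |P|\le\Lambda e^V\ \text{ on }\Omega.\tag{4}$$
Both lower bounds show that $V(x^*)$ must be large.

### 4.3. A Lower Bound for Few Classes

We first construct measures on the two half-lines that nearly dominate each other on polynomials. The negative measure is supported on a lattice, which will prevent ties between classes.

**Lemma 2.** *There is an absolute constant $C_1$ with the following property. Let $\sigma,N>0$, $2\le2T\le\lambda$ and $N\sqrt{T/\lambda}\log(e\lambda)\le\sigma$. Put*
$$v(u)=2\sigma\log^2(1+u)+9N\log(1+u/\lambda).$$
*Let $u_0\in[0,T)$, and let $\mathcal S$ be a translate of $\Delta\mathbb Z$ with $0<\Delta\le1/4$. There are measures $\mu$ on $[0,\infty)$ and $\nu$ on $\mathcal S\cap(-\infty,-1]$ such that*
$$\mu(\{u_0\})\ge e^{-v(u_0)},\qquad \int e^{v(u)}d\mu\le3\sqrt T,\qquad\int e^{v(|u|)}d\nu\le3\sqrt T.$$
*Moreover, with $\beta=\mu|_{[0,T)}$, every polynomial $q$ satisfies*
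$$\int|q|\,d\nu\le\int|q|\,d\mu,\qquad e^{-C_1\sigma}\!\int|q|\,d\beta\le\int|q|\,d\nu+12\Delta e^{C_1\sigma}\!\int|q|\,d\mu.\tag{5}$$

*Proof.* For $a\ge1$, put $\tilde v(a)=\mathbb Ev(aZ^2)$ and $I(a)=\mathbb E[|q(aZ^2)|e^{-v(aZ^2)}]$. By (2) and Jensen's inequality,
$$v(a)\le\tilde v(a)\le2\sigma(\log^2a+13)+18N\log(1+\sqrt{a/\lambda})\le C\sigma a.\tag{6}$$
Apply (1) to $q(at^2)$, and then Jensen's inequality. This gives
$$|q(-a)|e^{-\tilde v(a)}\le I(a).\tag{7}$$

The law of $aZ^2$ is the harmonic measure $\omega_{-a}$ of $\mathbb C\setminus[0,\infty)$ at $-a$. For $|z+a|\le1/2$, Harnack's inequality gives $\omega_z\le(1+2/a)\omega_{-a}$. Repeating the proof of (7) with $\omega_z$ and using (6) yields $|q(z)|\le3e^{\tilde v(a)+C\sigma}I(a)$. By Cauchy's estimate,
$$|q(-a')-q(-a)|e^{-\tilde v(a)}\le12\Delta e^{C\sigma}I(a)\qquad(|a'-a|\le\Delta).\tag{8}$$

Given $u\in[0,T)$, let $A$ be the least number with $A\ge1+(1+u)Z^2$ and $-A\in\mathcal S$. Then $1\le A\le2+(1+u)Z^2$. By (6) and the integrals of Section 3,
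$$\mathbb E\tilde v(A)\le2\sigma(\log^2(1+u)+26)+CN\sqrt{T/\lambda}\log(e\lambda)\le v(u)+C\sigma.$$
Apply (1) to $q(-1-(1+u)t^2)$, then Jensen's inequality and (8). For a suitable $C_1$,
$$e^{-C_1\sigma}|q(u)|e^{-v(u)}\le\mathbb E\big[|q(-A)|e^{-\tilde v(A)}\big]+12\Delta e^{C_1\sigma}\,\mathbb EI(A).\tag{9}$$

Now run a Markov chain from $U_0=u_0$. Draw $A_t$ from $U_t$ as above, and set $U_{t+1}=A_tZ_t^2$ with a fresh Cauchy variable $Z_t$. Stop at the first time $\tau$ with $U_\tau\ge T$. Each step stops with probability at least $\Pr(Z^2\ge T)\ge1/(2\sqrt T)$, so $\mathbb E\tau\le2\sqrt T$. Define
$$\mu=\mathbb E\sum_{t\le\tau}e^{-v(U_t)}\delta_{U_t},\qquad \nu=\mathbb E\sum_{t<\tau}e^{-\tilde v(A_t)}\delta_{-A_t}.$$
The mass bounds follow from the bound on $\mathbb E\tau$ and (6). The measure $\beta$ is the part of $\mu$ with $t<\tau$, and $\mathbb E\sum_{t<\tau}I(A_t)\le\int|q|\,d\mu$. Summing (7) and (9) along the chain proves (5). □

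**Theorem 2.** *If $3\le K\le\gamma^{-\alpha+\varepsilon}$, then every achievable $R$ satisfies $\log R\ge cKL^2\log K$.*

*Proof.* **Parameters.** Take $k=K$. The hypothesis gives $\bar\gamma\le\gamma^{2/3}$ and $K\le\bar\gamma^{-1/2+\varepsilon}$. Set
$$d=K-1,\quad T=\bar\gamma^{-\varepsilon/10},\quad \ell=\log(1+T),\quad J=\min\{\lfloor d/2\rfloor+1,\lceil T\rceil\}\ge2,$$
$$\sigma=\frac{\log J}{4C_1},\quad \Delta=\frac1{72J^2},\quad \lambda=\frac{\Delta}{8J\bar\gamma},\quad N=K\sigma\ell^2.$$
Then $N=\Theta(KL^2\log K)$ and $N\sqrt{T/\lambda}\log(e\lambda)\le C\sigma\bar\gamma^{4\varepsilon/5}L^3\le\sigma$. We may assume $\log4R\le N$, since otherwise we are done. Both lemmas now apply.

Use the coordinates $u=\lambda x\in\mathbb R^d$ and the scores $\lambda s_1=1/2$ and $\lambda s_{j+1}=-u_j$. The orthant $\Omega=\{u\ge0\}$ has class 1. Let $u^*$ be the maximizer in (4) for
$$V(u)=\sum_jv_0(u_j),\qquad v_0(u)=v(u)-\sigma\log^2(1+u).$$

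We claim that fewer than $J$ coordinates satisfy $\log(1+u_j^*)\le\ell/4$. The theorem follows from this claim, because then $\log4R\ge V(u^*)\ge d\sigma\ell^2/32$.

**Product measures.** Suppose that coordinates $1,\dots,J$ all satisfy this inequality. Freeze the other coordinates at their values in $u^*$. For $j\le J$, apply Lemma 2 with $u_0=u_j^*$ and $\mathcal S=\Delta(\mathbb Z+j/J)$, obtaining $\mu_j,\nu_j,\beta_j$.

Consider a point in the support of $\prod_j(\mu_j+\nu_j)$. Its negative coordinates are at most $-1$ and differ pairwise by at least $\Delta/J$. So if it has a negative coordinate, it has a class other than 1.

Put $\theta=J^{-1/4}$ and $\delta=1/(6J)$. By (5), the Hahn–Banach theorem and $L^1$ duality, there are real functions $h_j,\chi_j$ bounded by $1$ such that
$$\nu_j\equiv h_j\mu_j,\qquad \theta\beta_j\equiv\chi_j(\nu_j+\delta\mu_j).$$
Here $\equiv$ means equality of all moments. Consequently,
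$$\prod_j(\mu_j+\nu_j)\equiv\prod_j(1+h_j)\mu_j,\qquad \prod_j(\mu_j+\chi_j\nu_j)\equiv\prod_j(\mu_j+\theta\beta_j-\delta\chi_j\mu_j).\tag{10}$$

Let $P_0=P$ where $|P|>e^{-N}\Psi$, and $P_0=0$ elsewhere. Then $P_0$ never has the wrong sign. Divide all the integrals below by $\Lambda\prod_{j>J}e^{v_0(u_j^*)}$.

Each measure in (10) is dominated by $\prod_j(3\mu_j+\nu_j)$, and $\Psi\le\prod_je^{v_0(|u_j|)}$. Replacing $P$ by $P_0$ therefore changes each integral by at most
$$E=e^{-N}(12\sqrt T)^J.$$

Let $A$ be the integral of $P_0$ against $\prod_j\mu_j$. Let $B$ be the integral of $|P_0|$ against $\prod_j(\mu_j+\nu_j)$ over the points with a negative coordinate. Since $1+h_j\ge0$, the first identity in (10) gives $B\le A+2E$. The second then gives
$$(1-\delta)^J\int P_0\,d\prod_j(\mu_j+\theta\beta_j)\le A+B+2E\le2A+4E.\tag{11}$$

**Contradiction.** Split $A=A_{\rm lo}+A_{\rm hi}$, where $A_{\rm lo}$ comes from the points at which more than half of the $J$ free coordinates are below $T$.

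We have $(1-\delta)^J\ge5/6$. Also $(1+\theta)^s\ge3$ for every integer $s>J/2$. To see this, check $J=2,3$ directly, use $1.5^3>3$ for $4\le J\le16$, and use Bernoulli's inequality for larger $J$. Thus the left side of (11) is at least $\frac52A_{\rm lo}$, and
$$A_{\rm lo}\le4A_{\rm hi}+8E.$$

The atom at $u^*$ gives $A_{\rm lo}\ge e^{-J\sigma\ell^2/16}$. By (4), $A_{\rm hi}\le(3\sqrt T)^Je^{-J\sigma\ell^2/2}$. Since $N\ge J\sigma\ell^2$, we obtain
$$e^{-J\sigma\ell^2/16}\le12\,(12e^{\ell/2})^Je^{-J\sigma\ell^2/2}.$$
As $\sigma$ is bounded below by a positive constant, this fails for large $\ell$. The claim follows. □

### 4.4. A Lower Bound for Many Classes

**Theorem 3.** *There are absolute constants $b_0$ and $c_2>0$ with the following property. Let $b\ge b_0$ be even and let $g\ge1/c_2$ be an integer, with $g2^b\le K$ and $16g^2\gamma(g2^b)^{1/p}\le1$. Then every achievable $R$ satisfies $\log4R\ge c_2gb$.*

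*Proof.* A Hamming ball of radius $b/10$ has at most $2^{0.47b}$ points. For large $b$, a union bound therefore gives a binary linear code $\mathcal C$ of length $b$ and dimension $b/2$ whose distance and dual distance are both at least $b/10$. Counting also gives a coset $\mathcal C'$ at distance at least $b/10$ from $\mathcal C$. We view words as unit vectors in $\{\pm b^{-1/2}\}^b$.

Take $k=1+g2^{b/2}$ and $\lambda=1/(16\bar\gamma)\ge g^2$. Write $u=\lambda x=(u_1,\dots,u_g)$, with $u_r=(t_r,z_r)\in\mathbb R\times\mathbb R^b$. The scores are
$$2\lambda s_1=1,\qquad 2\lambda s_{r,c}=\langle c,z_r\rangle-t_r\quad(r\le g,\ c\in\mathcal C).$$
Let $\mathcal K=\{(t,z):t\ge\|z\|\}$. Every point of $\Omega=\mathcal K^g$ has class 1.

Put $\sigma=c_2b$ and $N=g\sigma\ge b$, and suppose that $\log4R<N$. Apply (4) with
$$V(u)=\sigma\sum_r\min\{\|u_r\|,1\}+9N\log(1+\|u\|/\lambda).$$
Since $V(u^*)<g\sigma$, some block satisfies $\|u_r^*\|<1$. Let $Q(w)$ be $P/P(u^*)$ evaluated at $u^*$ with this block replaced by $w$. Put
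$$\Gamma(w)=\sigma+9N\log(1+\|w\|/\lambda).$$
Then $|Q|\le e^{\Gamma}$ on $\mathcal K$. Any value of $Q$ with the wrong sign has magnitude at most $e^{\Gamma-N}$.

**A complex bound.** Let $a,a'$ be real vectors with $\|a+ia'\|\le D:=220$, and let $e_0=(1,0)$. The curve $\varphi(t)=a+ta'+2D(1+t^2)e_0$ satisfies $\varphi(i)=a+ia'$. For real $t$, it lies in $\mathcal K$ and has norm at most $3D(1+t^2)$. By (1), (2) and $N\le\sigma\sqrt\lambda$,
$$\log|Q(a+ia')|\le\sigma+9N\big(3D/\lambda+2\sqrt{3D/\lambda}\big)\le C_2\sigma,$$
with $C_2$ absolute. The same bound holds for $\Gamma(w)$ when $\|w\|\le D$.

**Averaging over the code.** Let $w_c(s)=u_r^*+s(0.9,c)$. Let $q(s)$ and $\tilde q(s)$ be the averages of $Q(w_c(s))$ over $\mathcal C$ and $\mathcal C'$, respectively. Both are bounded by $e^{C_2\sigma}$ on the complex disc $|s|\le160$, and $q(0)=1$.

By the dual distance, the code and the coset have the same moments of every order below $b/10$. Hence $q-\tilde q$ vanishes to order at least $b/10$ at zero. The Schwarz lemma gives
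$$|q-\tilde q|\le2e^{C_2\sigma}2^{-b/10}\qquad(|s|\le80).$$

At $w_c(s)$, the scaled score of class $(r,c')$ equals $s(\langle c,c'\rangle-0.9)$ plus a number in $[-2,0]$. Words at distance at least $b/10$ have inner product at most $0.8$. So for $s\in[40,80]$, the point has class $(r,c)$ if $c\in\mathcal C$, and class 1 if $c\in\mathcal C'$.

On this interval, therefore, $q\le e^{C_2\sigma-N}$ and $\tilde q\ge-e^{C_2\sigma-N}$. It follows that $|q|\le3e^{C_2\sigma}2^{-b/10}$ there.

Let $\vartheta>0$ be the harmonic measure at zero of the slit $[40,80]$ in the disc $|s|<160$. The two-constants theorem gives
$$1=|q(0)|\le e^{C_2\sigma}\big(3\cdot2^{-b/10}\big)^{\vartheta}.$$
This is false for $c_2=\vartheta/(20C_2)$ and large $b$. □

### 4.5. The Main Result

**Theorem 4.** *Let $K\ge3$, $\gamma\le\gamma_0(p,\varepsilon)$ and $m\ge\gamma^{-3}\log K$.*

*(a) If $K\le\gamma^{-\alpha+\varepsilon}$, then*
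$$\log R_p(K,\gamma)=\Theta\big(K\log K\,\log^2(1/\gamma)\big).$$

*(b) If $p<\infty$ or $K\le1/\gamma$, then*
$$c\min\{K,\gamma^{-\alpha}\}\le\log R_p(K,\gamma)\le C\min\{K,\gamma^{-\alpha}\}\log^3(1/\gamma).$$

*(c) If $K\ge\gamma^{-1/2-\varepsilon}$, then*
$$\log R_\infty(K,\gamma)=\Theta\big(\gamma^{-1/2}\log K\big).$$

*All three lower bounds also hold for $D_p(K,\gamma)$.*

*Proof.* Theorem 1 gives the upper bounds. Theorem 2 gives the lower bound in (a), and also the lower bound in (b) for bounded $K$.

For the rest of (b), apply Theorem 3 with constant $b$ and $g=\lfloor c\min\{K,\gamma^{-\alpha}\}\rfloor$. Its hypotheses hold for small $c$, because $2+1/p=1/\alpha$.

For (c), take $g=\lfloor(16\gamma)^{-1/2}\rfloor$ and the largest even $b$ with $g2^b\le K$. Since $K\sqrt\gamma\ge K^\varepsilon$, we have $b\ge c\log K$. □

### 4.6. Comparison with Related Work

**Margin bounds.** For $p=2$, Beygelzimer et al. (2019) obtain $\log R=\widetilde O(\min\{KL^2,\gamma^{-1/2}\log K\})$. Theorem 4 shows that their kernel has the optimal order of $\log R$ for few classes. For many classes, it replaces the power $1/2$ by $2/5$ and shows that no kernel attains a smaller power.

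**Dimension bounds.** The lower bound of Bun, Mande and Thaler (2019) concerns two halfspaces. Theorem 4(a) gives the dependence on their number. It also holds under the stricter requirement that every example has a unique winning class with margin $\gamma$. It is tight when $m\le\gamma^{-O(1)}$, because the first construction in Theorem 1 has degree $O(KL\log K)$.

**Degree bounds.** Polynomials of degree $t$ use at most $(m+1)^t$ features. With $m=\lceil\gamma^{-3}\log K\rceil$, part (a) forces $t=\Omega(KL\log K)$. Thus the factor $\log K$ in the Beigel–Reingold–Spielman construction is necessary for real inputs in this range.

## 5. Multiple Kernel Learning and Algorithms

### 5.1. Learned Kernels

Fix kernels $\kappa_1,\dots,\kappa_M$, and let $\kappa_{\boldsymbol\mu}=\sum_i\mu_i\kappa_i$ with $0\le\mu_i\le1$. The weights may depend on the data and on the class.

**Theorem 5.** *Let $0<R<R_p(K,\gamma)$. For every dictionary, there are a finitely supported $\gamma$-separable distribution and a class $y$ with the following property. For every $\boldsymbol\mu$ and every $f$ with $\|f\|_{\kappa_{\boldsymbol\mu}}\le B$, the hinge risk of $f$ for $y$ versus the rest is at least $1-B\sqrt M/R$.*

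*Proof.* Let $\bar\kappa$ be the average kernel, with feature map $\phi$. Some $(W,y)$ has no separator of $\bar\kappa$-norm at most $R$. By weak compactness of the ball, this already happens on a finite set of examples.

Let $a$ be the point of least norm in the convex hull of their signed features $\pm\phi(x)$. Then $\|a\|<1/R$, since otherwise $a/\|a\|^2$ would separate them. Take the convex weights of $a$ as the distribution.

Since $\kappa_{\boldsymbol\mu}\preceq M\bar\kappa$, we have $\|f\|_{\bar\kappa}\le B\sqrt M$. The hinge risk is at least $1-\langle f,a\rangle$. □

### 5.2. Argmax Decoding

One-vs-rest predicts by comparing scores, so a failure on one binary problem need not cause errors. The next theorem shows that errors do occur.

**Theorem 6.** *Fix $M$ Gaussian kernels on $\mathbb R^{2m}$. Let $R<R_\infty(K,2\gamma)$ and $1\le B\le cR^{1/3}/M$, for a small absolute constant $c$. There is a $\gamma$-separable distribution with $K^2$ classes and $p=\infty$ that has the following property.*

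*Suppose that each class score is a function of norm at most $B$ for some $\kappa_{\boldsymbol\mu}$, plus an offset in $[-B,B]$. Suppose also that its one-vs-rest population hinge risk is at most that of both constants $\pm1$. Then argmax prediction has error at least $1/20$.*

*Proof.* Let $\bar\kappa$ be the average of the dictionary and the constant kernel. Put $B'=3B\sqrt{M+1}$. For a score $f$, the functions $h=1\pm f$ and the constant $1$ have $\bar\kappa$-norm at most $B'$. Hence $|h|\le B'$, and both $h$ and $h^2$ have $\bar\kappa^2$-norm at most $B'^2$.

The kernel $\bar\kappa^2$ is an average of $(M+1)^2$ Gaussians, one of them constant. On inputs $(x,x')/\sqrt2$, each of them is a product of two identical Gaussian kernels on $\mathbb B$. Let $\kappa'$ be the average of these factors.

Apply the proof of Theorem 5 to $\kappa'$, with margin $2\gamma$, and call the resulting class 1. Let $D_+$ and $D_-$ be the conditional input distributions on that class and on the rest. The constant $1$ has $\kappa'$-norm at most $M+1$, so the two parts have probabilities differing by at most $(M+1)/R$. The mean embeddings of $D_+$ and $D_-$ are therefore within $(2M+4)/R$.

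Put $\eta=2(2M+4)B'^2/R$. By the factorization, exchanging $D_+$ and $D_-$ in one factor of a product distribution changes the means of $h$ and $h^2$ by at most $\eta/2$.

Label $(x,x')/\sqrt2$ by the pair of classes of $x$ and $x'$. The weights $(w_y,w_{y'})/\sqrt2$ give margin $\gamma$. Use the distribution
$$0.6\,D_+\times D_+\ +\ 0.1\,D_+\times D_-\ +\ 0.3\,D_-\times D_-.$$

Consider a binary problem in which the constant $s\in\{\pm1\}$ errs on a part $D_a$ of mass $\pi>0$. Suppose that a part $D_b$ of mass at least $1.5\pi$ has label $s$. Suppose also that the means of $h=1-sf$ and of $h^2$ differ by at most $\eta$ between these parts. The risk of $f$ is at most $2\pi$, so
$$1.5\,\mathbb E_bh_+\le\mathbb E_ah\le\mathbb E_bh+\eta.$$
Thus $\mathbb E_b|h|\le2\eta$, and $\Pr_a(sf\le0)\le\mathbb E_ah^2\le3\eta B'$.

Apply this observation to class $(1,1)$, with $s=1$ and $D_b=D_+\times D_+$. Apply it also to each class $(1,y)$ of positive mass with $y\ne1$, taking $s=-1$ and $D_b=D_-\times D_y$. Here $D_y$ is the conditional distribution of class $y$.

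On the middle component, outside a set of mass $1.5\eta B'$, class $(1,1)$ then has a positive score and the true class has a negative score. The error is at least $0.1-C(MB)^3/R\ge1/20$. □

By Theorem 4, for small $\gamma$ and large enough dimension, nine classes already cause this failure for all $MB\le\exp(c\log^2(1/\gamma))$.

### 5.3. Learning with Bandit Feedback

In the bandit model, the learner is told only whether its prediction was correct. The following algorithm is due to Beygelzimer et al. (2019). It runs in time polynomial in $m$, $K$ and the number of rounds.

**Algorithm 1 (One-vs-rest kernel perceptrons).** Start with $f_1=\dots=f_K=0$. On input $x$:

1. If some $f_y(x)\ge0$, predict such a $y$. If it is wrong, subtract $\kappa_0(x,\cdot)$ from $f_y$.
2. Otherwise predict a uniformly random $y$. If it is right, add $\kappa_0(x,\cdot)$ to $f_y$.

**Theorem 7.** *On any sequence that is $\gamma$-separable with $\|W\|_{2,p}\le1$ and $p<\infty$, the expected number of mistakes of Algorithm 1 is at most*
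$$K^2\exp\big(O(\gamma^{-p/(2p+1)}\log^3(1/\gamma))\big).$$

*Proof.* We follow the counting argument of Beygelzimer et al. Let $R$ be the norm bound of Theorem 1. Every update is a binary perceptron update, so there are at most $KR^2$ updates in total. A mistake in case 1 causes an update. A round in case 2 causes an update with probability $1/K$. The expected number of mistakes is therefore at most $K^2R^2$. □

## 6. Conclusion

For small margins and large enough input dimension, no fixed kernel makes one-vs-rest separation polynomially equivalent to joint separation, even with three classes. We determined the order of the logarithm of the required norm in two regimes. For finite $p$, we showed that it saturates at the power $p/(2p+1)$ of the inverse margin.

A factor $\log^3(1/\gamma)$ remains between the two bounds in Theorem 4(b). Our lower bounds concern linear representations, and they do not rule out efficient bandit algorithms of other kinds.

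## References

Allwein, E., Schapire, R., and Singer, Y. Reducing multiclass to binary: A unifying approach for margin classifiers. *JMLR*, 1, 2000.

Anonymous. Multi-class kernel learning: Fast rate and algorithms. Manuscript.

Beigel, R., Reingold, N., and Spielman, D. PP is closed under intersection. *J. Comput. Syst. Sci.*, 50, 1995.

Beygelzimer, A., Pál, D., Szörényi, B., Thiruvenkatachari, D., Wei, C.-Y., and Zhang, C. Bandit multiclass linear classification: Efficient algorithms for the separable case. *ICML*, 2019.

Bun, M., Mande, N., and Thaler, J. Sign-rank can increase under intersection. *ICALP*, 2019.

Crammer, K. and Singer, Y. Ultraconservative online algorithms for multiclass problems. *JMLR*, 3, 2003.

Daniely, A., Sabato, S., and Shalev-Shwartz, S. Multiclass learning approaches: A theoretical comparison with implications. *NIPS*, 2012.

Ekeland, I. On the variational principle. *J. Math. Anal. Appl.*, 47, 1974.

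Forster, J. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*, 65, 2002.

Kakade, S., Shalev-Shwartz, S., and Tewari, A. Efficient bandit algorithms for online multiclass prediction. *ICML*, 2008.

Klivans, A. and Servedio, R. Learning intersections of halfspaces with a margin. *J. Comput. Syst. Sci.*, 74, 2008.

Newman, D. J. Rational approximation to $|x|$. *Michigan Math. J.*, 11, 1964.

Razborov, A. and Sherstov, A. The sign-rank of AC⁰. *SIAM J. Comput.*, 39, 2010.

Rifkin, R. and Klautau, A. In defense of one-vs-all classification. *JMLR*, 5, 2004.

Sherstov, A. The pattern matrix method. *SIAM J. Comput.*, 40, 2011.

Sherstov, A. The intersection of two halfspaces has high threshold degree. *SIAM J. Comput.*, 42, 2013.

Sherstov, A. Breaking the Minsky–Papert barrier for constant-depth circuits. *SIAM J. Comput.*, 47, 2018.
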